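\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ou}{{\mathcal O}(u)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newenvironment{proof}{\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}

\title{A short proof of the mixed stability of computing\\ the roots of a quadratic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastronardi and Van Dooren proved that, barring overflow and underflow, the roots of a real or complex quadratic polynomial can be computed in floating point arithmetic with element-wise mixed stability. We derive this from one observation: the computed square root in the classical formula is an exact square root of the discriminant of a nearby polynomial. The proof needs no scaling, and it does not distinguish real from complex coefficients or roots. The same observation gives the forward and mixed bounds for their scaled algorithm. We also give short proofs that mixed stability implies norm-wise backward stability, and that roots returned in the working binary format cannot always be element-wise backward stable.
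\end{abstract}

\section{Introduction}

Let
$$ p(x):=ax^2+bx+c, \qquad a\neq 0, $$
have real or complex floating point coefficients. Its roots are
$$ x_{1,2}=\frac{-b\pm\sqrt{b^2-4ac}}{2a}, $$
and cancellation may ruin one of the two numerators. The classical remedy keeps the larger numerator and takes the other root from $x_1x_2=c/a$.

Mastronardi and Van Dooren \cite{MVD} distinguish three guarantees that one may ask of the computed roots $\hat x_1,\hat x_2$. In each of them $\Delta=\Ou$, where $u$ is the unit roundoff and the implied constant does not depend on $a,b,c$. {\bf Element-wise Mixed Stability (EMS)} asks for numbers $\tilde x_1,\tilde x_2,\hat b,\hat c$ with
\begin{gather*}
a(x-\tilde x_1)(x-\tilde x_2)=ax^2+\hat bx+\hat c,\\
|\hat x_i-\tilde x_i|\le\Delta|\tilde x_i|\quad(i=1,2),\qquad
|\hat b-b|\le\Delta|b|,\qquad |\hat c-c|\le\Delta|c|.
\end{gather*}
{\bf Element-wise Backward Stability (EBS)} asks for the same with $\tilde x_i=\hat x_i$. {\bf Norm-wise Backward Stability (NBS)} asks that
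\begin{gather*}
a(x-\hat x_1)(x-\hat x_2)=ax^2+b'x+c',\\
\|(0,\,b'-b,\,c'-c)\|_2\le\Delta\,\|(a,b,c)\|_2 .
\end{gather*}

The main result of \cite{MVD} is that EMS can always be achieved. The proof there treats real and complex coefficients separately. Each time it sets the zero coefficients aside, scales the polynomial and the variable, and shows that the scaling and its inverse are well conditioned. It then makes four forward error analyses, three real and one complex. Later work \cite{TTV} relates EMS to the min-max backward error of \cite{TVB}, and refers to \cite{MVD} for the fact that quadratics can be solved with EMS.

The scheme we analyze is the classical one; see \cite{Forsythe} and, for complex data, \cite[\S5.6]{NR}. The closest earlier argument is Kahan's \cite{Kahan}, which we describe from memory. For real coefficients, he moves the errors of the two products in the discriminant onto $c$. He then follows the remaining errors forward, through separate formulas for real and for conjugate roots. The idea of charging the discriminant's errors to the data is therefore his. Our change is to let $b$ move as well, so that the data absorb every error up to and including that of the square root. The square root is then exact, and its branch and the nature of the roots play no role. A triangle inequality finishes the proof, for real and complex coefficients alike.

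Section 2 contains the whole proof that EMS can be achieved. Section 3 recovers the statement of \cite[Theorem 1]{MVD} and its complex version, which concern the scaled algorithm. Section 4 deals with NBS and EBS.

\section{Real or complex coefficients}

\subsection{Rounding errors}\label{model}

We work in binary floating point arithmetic, with $u$ sufficiently small and without overflow or underflow. Sign changes and multiplications by powers of two are exact. As in \cite{MVD}, each real or complex sum, difference, product, quotient, modulus and square root is returned as
\begin{equation}\label{fl}
(\mbox{exact result})\cdot(1+\delta),\qquad |\delta|\le\varepsilon=\Ou ,
\end{equation}
where $\delta$ is real if the operands are. For a square root, the exact result may be either of the two roots.\footnote{IEEE arithmetic has these properties. The usual formulas for complex sums, products and quotients give $|\delta|\le u$, $\sqrt2\gamma_2$ and $\sqrt2\gamma_4$ respectively, where $\gamma_n=nu/(1-nu)$ \cite[Lemma 3.5]{Higham}. For $z=\xi+i\zeta\ne0$ one has $|z|=\sqrt{\xi^2+\zeta^2}$, and a square root of $z$ has the components $r=\sqrt{(|z|+|\xi|)/2}$ and $\zeta/(2r)$, in an order given by the sign of $\xi$. These formulas add only nonnegative numbers.}

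We write $x\approx y$ if $x=y(1+\eta)$, where $|\eta|\le Ku$ for an absolute constant $K$. Up to a change of $K$, this relation is symmetric and transitive, and it is preserved by products, quotients, moduli and square roots of positive numbers. In this notation, EMS says that $\hat x_i\approx\tilde x_i$, $\hat b\approx b$ and $\hat c\approx c$.

\subsection{A nearby discriminant}

\begin{lemma}\label{key}
Let $\hat b\approx b$ and $\hat c\approx c$, and suppose that
$$ d^2=\hat b^2-4a\hat c,\qquad |b|\le 2|b+d|,\qquad w:=-(b+d)/2\neq0 . $$
Then $ax^2+\hat bx+\hat c=a(x-\tilde x_1)(x-\tilde x_2)$ with $\tilde x_1\approx w/a$ and $\tilde x_2\approx c/w$.
\end{lemma}
\begin{proof}
The roots are $\tilde x_{1,2}=-(\hat b\pm d)/(2a)$. Since $|\hat b-b|\le Ku|b|\le 2Ku|b+d|$, we have $\hat b+d\approx b+d$, that is, $a\tilde x_1\approx w$. Hence $\tilde x_1\ne0$ and $\tilde x_2=\hat c/(a\tilde x_1)\approx c/w$.
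\end{proof}

\subsection{Computing the roots}

If $b=c=0$, we return the exact roots $0,0$. Otherwise we evaluate
\begin{equation}\label{alg}
d:=\pm\sqrt{b^2-4ac},\qquad w:=-(b+d)/2,\qquad x_1:=w/a,\qquad x_2:=c/w ,
\end{equation}
taking a sign for which the computed value of $|b+d|$ is largest. Let us verify that the computed $\hat d$ satisfies the hypotheses of Lemma \ref{key}.

It comes from two products, a difference and a square root, so that
\begin{equation}\label{disc}
\hat d^{\,2}=\bigl(b^2(1+\delta_1)-4ac(1+\delta_2)\bigr)(1+\delta_3)(1+\delta_4)^2=\hat b^2-4a\hat c ,
\end{equation}
where, taking the square root near $1$,
\begin{align*}
\hat b&:=b\,(1+\delta_4)\sqrt{(1+\delta_1)(1+\delta_3)}\approx b,\\
\hat c&:=c\,(1+\delta_2)(1+\delta_3)(1+\delta_4)^2\approx c .
\end{align*}
The two moduli that decide the sign are computed with relative error $\Ou$. Thus $|b-\hat d|\le(1+\Ou)|b+\hat d|$, and
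\begin{equation}\label{tri}
2|b|\le|b+\hat d|+|b-\hat d|\le(2+\Ou)\,|b+\hat d| .
\end{equation}
Finally, $b+\hat d=0$ would give $b=\hat d=0$ by \eqref{tri} and then $c=0$ by \eqref{disc}, which was excluded.

So Lemma \ref{key} applies, with $w=-(b+\hat d)/2$. The remaining addition and divisions give $\hat x_1\approx w/a\approx\tilde x_1$ and $\hat x_2\approx c/w\approx\tilde x_2$. This proves the main result.

\begin{theorem}\label{main}
In the arithmetic of Section \ref{model}, the roots computed as above satisfy EMS for all real or complex coefficients $a\ne0$, $b$, $c$. If the coefficients are real, then so are $\hat b$ and $\hat c$.
\end{theorem}

The proof also gives the constant. To first order, the relative errors are at most $2\varepsilon$ in $\hat b$ and $4\varepsilon$ in $\hat c$. By \eqref{tri}, the relative distance between $b+\hat d$ and $\hat b+\hat d$ is at most $2\varepsilon$. With the last two roundings we get $4\varepsilon$ for $\hat x_1$ and $8\varepsilon$ for $\hat x_2$, so that $\Delta=8\varepsilon+{\mathcal O}(u^2)$.

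One can also leave $b$ unperturbed, as Kahan does. If $\hat b=\rho b$ with $\rho\approx1$, then the numbers $\tilde x_i/\rho\approx\hat x_i$ are the roots of $ax^2+bx+\hat c/\rho^2$.

\section{Scaled coefficients}

Theorem \ref{main} does not need this section. Its purpose is to show that Lemma \ref{key} also covers the algorithm of \cite{MVD}, in all four of its branches at once.

If $c=0$, that algorithm returns $\hat x_1\approx-b/a$ and $\hat x_2=0$. If $b=0$, it returns $\hat x_2=-\hat x_1$ with $\hat x_1^2\approx-c/a$. In both cases EBS is immediate. Otherwise, with $b_1:=b/a$, $c_1:=c/a$ and $\sign z:=z/|z|$, it computes
$$ \alpha:=\sign(b_1)\sqrt{|c_1|},\qquad
\beta:=\frac{|b_1|}{2\sqrt{|c_1|}},\qquad
e:=\frac{\sign(c_1)}{\sign(b_1)^2}. $$
For real data $e=\pm1$. For complex data it stores $f:=\sqrt{\sign(c_1)}/\sign(b_1)$, and $e$ stands for the exact square of the stored $f$. From now on $\alpha$, $\beta>0$ and $e$ denote these stored values. Their formulas contain no sums, so
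\begin{equation}\label{scale}
2a\alpha\beta\approx b,\qquad a\alpha^2e\approx c .
\end{equation}

The algorithm then solves $q(y):=y^2-2\beta y+e=0$. It evaluates $\beta^2-e$ either as $\beta^2+1$ (for $e=-1$) or as $(\beta-f)(\beta+f)$ (with $f=1$ for real data). It computes a square root $\hat\gamma$ of the result, signed so that $\re\hat\gamma\ge0$,\footnote{In the program listed in the arXiv version of \cite{MVD}, the factor {\tt sign(real(gamma))} must be read as $1$ when the real part is zero.} and returns
$$ \hat y_1:=fl(\beta+\hat\gamma),\qquad \hat y_2:=fl(e/\hat y_1),\qquad \hat x_i:=fl(-\alpha\hat y_i), $$
where $fl$ denotes floating point evaluation. For real data and nonreal roots, it takes $\hat y_2:=\overline{\hat y_1}$ instead.

Both forms of $\beta^2-e$ have relative error $\Ou$: the first adds positive numbers, and the second multiplies two factors that are each rounded once. Hence
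$$ \hat\gamma^2=\rho^2(\beta^2-e),\qquad\rho\approx1 . $$
So $d:=-2\hat\gamma$ is an exact square root of the discriminant of $y^2-2\rho\beta y+\rho^2e$, whose roots are $\rho$ times the roots $y_1,y_2$ of $q$. Moreover $|\beta+\hat\gamma|\ge\beta>0$, because $\re\hat\gamma\ge0$. Lemma \ref{key}, applied to $q$ with $w=\beta+\hat\gamma$, now gives
$$ y_1\approx\rho y_1\approx w\approx\hat y_1,\qquad
y_2\approx\rho y_2\approx e/w\approx\hat y_2 . $$
When conjugation is used, $y_2=\overline{y_1}$, and $\hat y_2\approx y_2$ follows from $\hat y_1\approx y_1$. Finally, the numbers $\tilde x_i:=-\alpha y_i\approx\hat x_i$ are the roots of $ax^2+2a\alpha\beta x+a\alpha^2e$. In view of \eqref{scale}, we have recovered the theorem of \cite{MVD}.

\begin{theorem}
Let $a\neq0$, $b$, $c$ be real or complex. In the arithmetic of Section \ref{model}, the roots $\hat x_1,\hat x_2$ returned by the scaled algorithm satisfy EMS. If $bc\ne0$, the roots $y_1,y_2$ of the stored polynomial $q$ are moreover computed with
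$$ |\hat y_i-y_i|\le\Delta|y_i|\quad(i=1,2),\qquad\Delta=\Ou . $$
\end{theorem}

\section{Comparing the three stabilities}

By definition, EBS implies EMS. The two other comparisons made in \cite{MVD} also have short proofs, which are valid over the complex numbers. In the first we do not track the constant.

\begin{lemma}
EMS implies NBS.
\end{lemma}
\begin{proof}
Number the roots so that $|\tilde x_2|\le|\tilde x_1|$. Then $|a\tilde x_2|^2\le|a\hat c|$ and $|a\tilde x_1|\le|\hat b|+|a\tilde x_2|$. For $b'=-a(\hat x_1+\hat x_2)$ this gives
$$ |b'-\hat b|\le\Delta\bigl(|a\tilde x_1|+|a\tilde x_2|\bigr)
\le\Delta\bigl(|\hat b|+2\sqrt{|a\hat c|}\bigr)
\le\Delta\bigl(|a|+|\hat b|+|\hat c|\bigr). $$
The claim follows, since $\hat b\approx b$ and $c'=a\hat x_1\hat x_2\approx\hat c\approx c$.
\end{proof}

No method that returns its roots in the working format can guarantee EBS. The family of polynomials and the grid argument below come from \cite{MVD}. We take a smaller middle coefficient, which avoids a series expansion of the roots.

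\begin{lemma}
Consider binary floating point numbers with $t\ge3$ digits, so that $u=2^{-t}$. Let $p(x)=x^2+bx-1$ with $0<b\le u/2$. Then no pair of real or complex floating point numbers satisfies the EBS bounds with $\Delta\le1/2$.
\end{lemma}
\begin{proof}
Such a pair would have $0<\re\hat b\le|\hat b|<u$ and $\re\hat c\le-1/2$. Write $\hat x_{1,2}=-\hat b/2\pm s$, where $s^2=\hat b^2/4-\hat c$. Then
$$ (\re s)^2\ge\re(s^2)\ge1/2-u^2/4>0.49, $$
so $|\re\hat x_i|>0.7-u/2>1/2$. Floating point numbers of this size are integer multiples of $u$. Hence so is $\re\hat b=-\re\hat x_1-\re\hat x_2$, which contradicts $0<\re\hat b<u$.
\end{proof}

\section*{Appendix}

The scheme of Theorem \ref{main} reads as follows in Matlab notation.
\begin{verbatim}
function [x1,x2] = classicalroots(a,b,c)
% Roots of a*x^2+b*x+c, for real or complex data with a nonzero.
% There is no protection against overflow or underflow.
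if b==0 && c==0, x1 = 0; x2 = 0; return, end
d = sqrt(b*b-4*(a*c));
if abs(b+d) < abs(b-d), d = -d; end
w = -(b+d)/2; x1 = w/a; x2 = c/w;
\end{verbatim}

\end{document}
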